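\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bs}{\mathbf s}
\newcommand{\ts}{\tilde s}
\newcommand{\silu}{\operatorname{SiLU}}

\title{Exact Minimax Posterior Contraction for Sparse\\ Kolmogorov--Arnold Networks of Depth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that sparse Bayesian Kolmogorov--Arnold networks (KANs) attain the minimax rate, up to a constant, on every bounded anisotropic Besov ball. Oh, Lee, Lin and Lee obtained the rate $n^{-\ts/(2\ts+1)}(\log n)^{1/2}$, assuming that the intrinsic smoothness $\ts$ exceeds $(1/p-1/2)_+$ and that the spline degree exceeds every directional smoothness. Their depth grows with the dimension. We show that their adaptive spike-and-slab prior contracts without the logarithmic factor. We also remove both smoothness restrictions and reduce the depth to three, for every dimension and every spline degree. A single prior, independent of the sample size, is then minimax for all Besov parameters simultaneously. For $\ts\le 1/p-1/2$ the rate changes form, and we give a matching lower bound. Finally, we show that the depth cannot be lowered: at depth two, the adaptive prior loses a power of $\log n$ even for univariate Lipschitz functions. The main tool is an approximation theorem in which spline edges store repeated blocks of coefficients, so that each nonzero weight encodes order $\log n$ bits of the target.
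\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network \cite{kan} places a trainable spline on each edge and adds the incoming values at each node. A natural Bayesian treatment selects a small set of coefficients at random and sets the others to zero. Anisotropic Besov spaces are a demanding test for such a procedure, since the regularity of their elements may change with both direction and location.

For ReLU networks, rates within a logarithmic factor of the minimax rate over these spaces are known for least squares \cite{sn}, fractional posteriors \cite{ce} and ordinary posteriors \cite{llpj}; see \cite{pr,nwa} for H\"older classes. Oh, Lee, Lin and Lee \cite{oh} established the corresponding result for KANs. Their spike-and-slab posteriors contract at rate $n^{-\ts/(2\ts+1)}(\log n)^{1/2}$ on bounded balls of $\mathcal B^{\bs}_{p,q}([0,1]^d)$, provided that the spline degree $m$ and the depth $L$ satisfy
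\begin{equation}\label{eq:old}
\ts>(1/p-1/2)_+,\qquad \max_i s_i<\min\{m,m-1+1/p\},\qquad m\ge2,\qquad L=3+2\lceil\log_2d\rceil .
\end{equation}

Some of these limitations have been overcome in other settings. Specially designed series priors adapt without logarithmic loss \cite{gz,hrs}, and least squares over deep ReLU networks avoids this loss for Lipschitz functions \cite{ob}. Smooth activations handle every order of Sobolev smoothness at depth seven, with a logarithmic loss \cite{lwwz}. For $\ts<1/p-1/2$, Goldenshluger and Lepski \cite{gl} found the polynomial order of the minimax risk for bounded densities, with a logarithmic gap between their bounds. Related results for bounded variation appear in \cite{alm,hgt}. These works leave open whether a prior that treats all weights of a KAN alike can be exactly minimax.

This paper makes three contributions. First, we prove exact minimax contraction for spike-and-slab KANs, with \eqref{eq:old} replaced by $m\ge1$ and $L\ge3$. Second, we prove adaptation. The result covers the adaptive prior of \cite{oh}, and one further hyperparameter gives a prior that is minimax for all $(\bs,p,q)$. Third, we prove lower bounds showing that the rate cannot be improved for any $(\bs,p,q)$ and that the adaptation theorem is false at depth two.

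\section{Model assumptions and setup}

\paragraph{Notation.}
We write $\|\cdot\|_p$ for sequence norms, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{L^p}$ for Lebesgue norms on $[0,1]^d$. Covering numbers are denoted by $\mathcal N$. The constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters of the model, the function class and the prior. They do not depend on $n$ or on the regression function.

\paragraph{Regression model.}
The sample $\cD_n$ consists of $n$ independent pairs with $X_i\sim P_X$ on $[0,1]^d$ and $Y_i\mid X_i\sim N(f_0(X_i),\sigma_0^2)$. Expectation under this law is $\E_{f_0}$.

\subsection{Kolmogorov--Arnold networks}

We use the fixed-knot networks of \cite{oh}. Let $\psi$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$, and let $\silu(u)=u/(1+e^{-u})$. A network in $KAN(L,D,H)$ is a composition $f_\theta=\Phi_{L-1}\circ\dots\circ\Phi_0$ with widths $(d,D,\dots,D,1)$, where $(\Phi_l(z))_i=\sum_j\phi^{(l)}_{ij}(z_j)$. Outside the first layer, each edge has the form
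\begin{equation}\label{eq:edge}
\phi(u)=w\,\silu(u)+\sum_{l=-2H}^{2H-m-1}w_l\,\psi(2u-l),\qquad u\in\R .
\end{equation}
Thus the knots have spacing $1/2$ on $[-H,H]$. First-layer edges combine $\silu$ with the B-splines of degree $m$ on a fixed equally spaced grid whose basic interval contains $[0,1]$. The vector $\theta\in\R^T$ lists all edge coefficients, and $T\lesssim D^2H$.

\subsection{Anisotropic Besov spaces}

For $\bs\in(0,\infty)^d$, put $\underline s=\min_is_i$, $\overline s=\max_is_i$, $\ts=(\sum_is_i^{-1})^{-1}$ and $r=\lfloor\overline s\rfloor+1$. Let $\Delta_h^rf(x)$ be the $r$th difference with step $h$, set to zero unless $x$ and $x+rh$ lie in the cube. For $0<p,q\le\infty$, define
\[
w_l(f)=\sup_{|h_i|\le2^{-l/s_i},\ i\le d}\|\Delta_h^rf\|_{L^p},\qquad
\|f\|_{\mathcal B^{\bs}_{p,q}}=\|f\|_{L^p}+\big\|(2^lw_l(f))_{l\ge0}\big\|_q .
\]
The class of interest is
\[
\cF=\cF^{\bs}_{p,q}=\{f:\ \|f\|_{\mathcal B^{\bs}_{p,q}}\le1,\ \sup|f|\le1\}.
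\]

\section{Main results}

\paragraph{Assumptions.}
\begin{itemize}
\item[\textbf{(A1)}] $f_0\in\cF^{\bs}_{p,q}$ for some $\bs\in(0,\infty)^d$ and $0<p,q\le\infty$. The likelihood is that of $Y_i\mid X_i\sim N(\bar f_\theta(X_i),\sigma^2)$, where $\bar f_\theta=(-1)\vee(f_\theta\wedge1)$.
\item[\textbf{(A2)}] $P_X$ has a bounded density.
\item[\textbf{(A3)}] $0<\underline\sigma<\sigma_0<\overline\sigma<\infty$ for known $\underline\sigma,\overline\sigma$.
\item[\textbf{(A4)}] The degree $m\ge1$ and the depth $L\ge3$ are fixed.
\end{itemize}
Put $\omega=(1/p-1/2)_+$. The rate in our theorems is
\begin{equation}\label{eq:rate}
\epsilon_n=\begin{cases}
n^{-\ts/(2\ts+1)},&\ts>\omega,\\[2pt]
(\log n/n)^{p\ts/2}(\log n)^{\zeta/2},&\ts\le\omega,
\end{cases}
\qquad
\zeta=\begin{cases}(1-p/q)_+,&\ts=\omega,\\0,&\ts\ne\omega.\end{cases}
\end{equation}
The correction at $\ts=\omega$ is of the kind known from critical cases of wavelet shrinkage \cite{djkp}. The size of the weights that we need is governed by $\beta_*=\vartheta\kappa$, where
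\[
\vartheta=\ts/\underline s\in[1/d,1],\qquad
\kappa=\begin{cases}1,&p\ge2,\\ \min\{2/p,\ \ts/(\ts-\omega)_+\},&p<2,\end{cases}
\]
and $\ts/0=\infty$. In particular, $\beta_*\le1\vee(2/p)$ for every $\bs$.

\paragraph{Proof strategy.}
We use the prior mass and testing method of \cite{ggv}. Each nonzero weight costs order $\log n$ in both entropy and negative log prior mass, so we can afford only $n\epsilon_n^2/\log n$ weights. For $\ts>\omega$, this requires approximation error $(N\log N)^{-\ts}$ from $O(N)$ weights. The construction in \cite{oh} gives $N^{-\ts}$.

To gain the logarithm, we round the coefficients of a multiscale expansion and cut them into words whose code length is a small multiple of $\log N$. There are few distinct words. We store each word on a few output edges, and each further occurrence then costs $O(1)$ weights. Sharing repeated blocks goes back to Lupanov \cite{lup}. Yarotsky \cite{yar} used it to gain a logarithm for univariate Lipschitz functions with ReLU networks of depth six. Here we use words of variable length, in the spirit of Tunstall \cite{tun}, to handle $p<2$. A mixed difference performs the table lookup and the tensor product in the same layer, which keeps the depth at three. High smoothness is handled by finite differences of $\silu$, following Mhaskar \cite{mha}.

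\subsection{Spike-and-slab prior}

Fix $S_0>0$ and $B_0\ge m$. For an integer $N\ge2$ and $\beta>0$, the architecture $(N,\beta)$ is given by
\begin{equation}\label{eq:arch}
D=2dN,\qquad B=B_0N^\beta,\qquad H=\lceil2B\rceil,\qquad S=\lceil S_0N\rceil\wedge T .
\end{equation}
The prior $\Pi_{N,\beta}$ chooses $S$ of the $T$ coordinates uniformly at random, draws them independently from a slab density $\pi_{N,\beta}$, and sets the rest to zero. The variance is independent of the network. We impose the following conditions, as in \cite{oh}.
\begin{itemize}
\item[\textbf{(B1)}] For each $\beta$ in use there is $c_1$ such that $\inf_{|u|\le B+1}\pi_{N,\beta}(u)\ge N^{-c_1}$ for all large $N$.
\item[\textbf{(B2)}] There are $c_2,c_3,\alpha>0$, independent of $(N,\beta)$, such that $\int_{|u|>tB}\pi_{N,\beta}(u)\,du\le c_2e^{-c_3t^\alpha}$ for all $t>0$.
\item[\textbf{(B3)}] The prior on $\sigma^2$ is carried by $[\underline\sigma^2,\overline\sigma^2]$ and has a density bounded away from zero there.
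\end{itemize}
Centered Gaussian and Laplace slabs of scale $B$ satisfy (B1) and (B2), as does the uniform slab on $[-2B,2B]$.

\begin{theorem}[Spike-and-slab prior]\label{thm:main}
Assume (A1)--(A4) and (B1)--(B3). Let $\beta>\beta_*$ and $N_n=\lceil n\epsilon_n^2/\log n\rceil$, and use the prior $\Pi_{N_n,\beta}$. There is a constant $M$ such that, for all large $n$,
\begin{equation}\label{eq:contract}
\sup_{f_0\in\cF}\E_{f_0}\Pi\Big(\|\bar f_\theta-f_0\|_{L^2(P_X)}+|\sigma^2-\sigma_0^2|>M\epsilon_n\Bigm|\cD_n\Big)\le3e^{-n\epsilon_n^2}.
\end{equation}
The conclusion also holds if the coordinates are selected independently with probability $\rho_n$, where $T^{-1}\lesssim\rho_n\le n^{-c}S/T$ for some $c>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
By Jensen's inequality, \eqref{eq:contract} shows that the posterior mean of $\bar f_\theta$ has squared $L^2(P_X)$ risk at most $M^2\epsilon_n^2+12e^{-n\epsilon_n^2}\lesssim\epsilon_n^2$, uniformly on $\cF$.
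\end{remark}

\subsection{Adaptive spike-and-slab prior}

Let $\mathfrak B$ be either a singleton in $(0,\infty)$ or the set of positive integers. Fix $\lambda_0>0$, and mix the priors $\Pi_{N,\beta}$ with weights
\begin{equation}\label{eq:hyper}
\pi(N,\beta)\propto\exp(-\lambda_0\beta N\log N),\qquad N\ge2,\quad\beta\in\mathfrak B .
\end{equation}
The resulting prior does not depend on $n$.

\begin{theorem}[Adaptive spike-and-slab prior]\label{thm:adapt}
Assume (A1)--(A4) and (B1)--(B3), and use the prior \eqref{eq:hyper}. If $\mathfrak B$ has an element larger than $\beta_*$, then \eqref{eq:contract} holds for some $M$ and all large $n$. In particular, for $\mathfrak B=\{1,2,\dots\}$ it holds for every $\bs\in(0,\infty)^d$ and all $0<p,q\le\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}[The prior of Oh et al.]
Apart from the omission of $N=1$, the adaptive prior of \cite{oh} is the case $L=3+2\lceil\log_2d\rceil$ and $\mathfrak B=\{\beta_{ad}\}$. There, $\beta_{ad}>1+2\omega/(\ts_{\min}-\omega)$ for a known bound $\ts\ge\ts_{\min}>\omega$. Since $\beta_*\le1+\omega/(\ts-\omega)<\beta_{ad}$, that prior contracts at rate $n^{-\ts/(2\ts+1)}$. It does so however large the smoothness is relative to $m$.
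\end{remark}

\begin{example}[Functions with jumps]
The space $\mathcal B^{(1,\dots,1)}_{1,\infty}$ contains all functions of bounded variation. It has $\ts=1/d$ and $\omega=1/2$, so it violates \eqref{eq:old} for every $d\ge2$. Theorem~\ref{thm:adapt} applies with any fixed $\beta>2/d$, and for $d\ge3$ it gives the rate $(\log n/n)^{1/(2d)}$.
\end{example}

\subsection{Optimality of the rate and the depth}

The next bound is classical for $\ts>\omega$. For $\ts\le\omega$, it shows that the logarithms in \eqref{eq:rate} are unavoidable even when all parameters of the class are known.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that the density of $P_X$ is bounded above and away from zero on the cube. For every $(\bs,p,q)$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\hat f}\sup_{f_0\in\cF}\mathbb P_{f_0}\big(\|\hat f-f_0\|_{L^2(P_X)}\ge c\epsilon_n\big)\ge1/2 .
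\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $d=1$ and the class $\cF^1_{\infty,\infty}$, we have $\beta_*=1$ and $\epsilon_n=n^{-1/3}$. The following result therefore shows that $L\ge3$ cannot be weakened in Theorem~\ref{thm:adapt}.

\begin{theorem}[Depth two]\label{thm:two}
Let $d=1$, $L=2$ and $m\ge1$, and let $P_X$ be uniform. Assume (A3) and (B1)--(B3), and use the prior \eqref{eq:hyper} with $\mathfrak B=\{\beta\}$ for any $\beta>1$. There are $c>0$ and Lipschitz functions $f_{0,n}\in\cF^1_{\infty,\infty}$ such that
\[
\E_{f_{0,n}}\Pi\Big(\|\bar f_\theta-f_{0,n}\|_{L^2}\le c\,n^{-1/3}\frac{(\log n)^{1/3}}{\log\log n}\Bigm|\cD_n\Big)\to0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\section{Conclusion and discussion}

Spike-and-slab KANs of depth three are minimax on the whole scale of bounded anisotropic Besov balls. The prior charges order $\log n$ for each active weight, and from depth three onward the network can recover this cost by reusing its edges.

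Several questions remain. Theorem~\ref{thm:two} concerns $d=1$ and a fixed weight exponent, and we do not know whether depth two fails in every dimension. We have not tracked the dependence of the constants on $d$ or treated the compositional classes of \cite{oh}. Our results concern the exact posterior and do not address the cost of sampling from it.

\appendix

\section{Preliminaries}

The spline $\psi$ is nonnegative and Lipschitz, and it satisfies the standard identities (see \cite{deb})
\begin{equation}\label{eq:spline}
\sum_{l\in\Z}\psi(u-l)=1,\quad
\sum_{l\in\Z}\big(l+\tfrac{m+1}2\big)\psi(u-l)=u,\quad
\psi(u)=2^{-m}\sum_{l=0}^{m+1}\tbinom{m+1}l\psi(2u-l).
\end{equation}
Define
\[
\chi(u)=\sum_{l=-m}^0\psi(u-l),\qquad
\iota(u)=\sum_{l=-2m}^m\big(l+\tfrac{m+1}2\big)\psi(u-l),\qquad
\cQ_hg(u)=\sum_{l\in\Z}g(lh)\psi(u/h-l).
\]
Then $\chi=1$ on $[0,1]$ and $\chi=0$ outside $[-m,m+1]$. Also, $\iota(u)=u$ on $[-m,m+1]$ and $\iota=0$ outside $[-2m,2m+1]$. If $g$ is $\Lambda$-Lipschitz on $[u-(m+1)h,u]$, then
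\begin{equation}\label{eq:quasi}
|\cQ_hg(u)-g(u)|\le(m+1)\Lambda h .
\end{equation}

Order the coordinates so that $s_1=\underline s$. For $k\ge0$, let
\[
a_{k,i}=2^{\lfloor k\ts/s_i\rfloor},\qquad J_k=\prod_{i=1}^d\{-m,\dots,a_{k,i}-1\}.
\]
Then $|J_k|\asymp\prod_ia_{k,i}\asymp2^k$ and $a_{k,i}\le2^{\vartheta k}\le2a_{k,1}$. Put $g_e(z)=z^e\psi(z)$. For $j\in J_k$ and a multi-index $\nu$ with $|\nu|<r$, define the \emph{atom}
\[
M_{k,j,\nu}(x)=\prod_{i=1}^dg_{\nu_i}(a_{k,i}x_i-j_i).
\]
We abbreviate $\sum_{j,\nu}c_{j,\nu}M_{k,j,\nu}$ to $c\cdot M_k$. The atoms of level $k$ are uniformly bounded, and their supports have volume $O(2^{-k})$ and bounded overlap. Hence
\begin{equation}\label{eq:synth}
\|c\cdot M_k\|_{L^t}\lesssim2^{-k/t}\|c\|_t,\qquad t\in\{p,2,\infty\}.
\end{equation}

We also use three published results.
\begin{itemize}
\item \emph{Whitney's inequality with the averaged modulus} \cite{dp}. For $0<p<\infty$ and $f\in L^p([0,1]^d)$,
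\[
\inf_{\deg P<r}\|f-P\|_{L^p}^p\le C(d,r,p)\int_{[-1,1]^d}\|\Delta_h^rf\|_{L^p}^p\,dh ,
\]
where $\deg$ is the total degree.
\item \emph{Warren's bound} \cite{war}, \cite[Chapter 8]{ab}. If $P_1,\dots,P_b$ are real polynomials of degree at most $e\ge1$ in $v$ variables, then the vector $(\mathbf 1\{P_i>0\})_{i\le b}$ takes at most $(12be)^v$ values.
\item \emph{Hellinger tests} \cite[Appendix D]{gv}. Let $d_H$ be the Hellinger distance. For any laws $P_0,P_1$, there is a test of $P_0$ against $\{P:d_H(P,P_1)<d_H(P_0,P_1)/2\}$, based on $n$ independent observations, with both errors at most $\exp(-cn\,d_H^2(P_0,P_1))$. The constant $c>0$ is universal.
\end{itemize}

\section{Auxiliary results}

\subsection{Multiscale expansion}

The following variant of the spline decomposition in \cite{dp} attaches a polynomial to each B-spline. This makes the approximation order independent of $m$.

\begin{lemma}\label{lem:expand}
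Let $p\le2$ and $f\in\cF$. There are arrays $c_k$ and numbers $b_k\ge0$ with $\|(b_k)\|_q\lesssim1$ such that, with $f_K=\sum_{k\le K}c_k\cdot M_k$,
\[
\|c_k\|_\infty\lesssim1,\qquad \|c_k\|_p\le b_k2^{k(1/p-\ts)},\qquad \|f-f_K\|_{L^2}^2\lesssim2^{-Kp\ts}.
\]
\end{lemma}

\begin{proof}
Let $I_{k,j}$ be the support of $M_{k,j,0}$ in the cube. Its $i$th side has length between $1/a_{k,i}$ and $(m+1)/a_{k,i}$. Let $P_{k,j}$ be a best approximation of $f$ in $L^p(I_{k,j})$ of degree less than $r$, and put $E_k^p=\sum_j\|f-P_{k,j}\|^p_{L^p(I_{k,j})}$. Rescale Whitney's inequality to each box and sum over $j$. Bounded overlap gives
\[
E_k^p\lesssim2^k\int_{|h_i|\le(m+1)/a_{k,i}}\|\Delta_h^rf\|_{L^p}^p\,dh .
\]
Thus $E_k\lesssim w_{l}(f)$ for $l=\lfloor k\ts-\overline s\log_2(2m+2)\rfloor$, whenever $l\ge0$. For the finitely many other $k$, we have $E_k\lesssim\|f\|_{L^p}$. Each $l$ arises from boundedly many $k$, so $\|(2^{k\ts}E_k)\|_q\lesssim1$.

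Comparison with the zero polynomial gives $\|P_{k,j}\|_{L^p(I_{k,j})}\lesssim|I_{k,j}|^{1/p}$. Equivalence of quasi-norms on polynomials then gives $|P_{k,j}|\lesssim1$ on $I_{k,j}$. Set $f_k=\sum_jM_{k,j,0}P_{k,j}$. By the partition of unity, $|f_k|\lesssim1$ and $\|f-f_k\|_{L^p}\lesssim E_k$. Therefore $\|f-f_k\|_{L^2}^2\lesssim E_k^p\lesssim2^{-kp\ts}$.

Since $a_{k,i}/a_{k-1,i}\in\{1,2\}$, the last identity in \eqref{eq:spline} gives $M_{k-1,j',0}=\sum_j\alpha_{j'j}M_{k,j,0}$ on the cube. Here $\alpha_{j'j}\ge0$, $\sum_{j'}\alpha_{j'j}=1$, and $\alpha_{j'j}>0$ only if $I_{k,j}\subset I_{k-1,j'}$. Consequently,
\[
f_k-f_{k-1}=\sum_jM_{k,j,0}Q_{k,j},\qquad Q_{k,j}=\sum_{j'}\alpha_{j'j}(P_{k,j}-P_{k-1,j'}).
\]
For $k=0$, take $f_{-1}=0$, $Q_{0,j}=P_{0,j}$ and $E_{-1}=1$. In all cases, $|Q_{k,j}|\lesssim1$ on $I_{k,j}$ and $\sum_j\|Q_{k,j}\|^p_{L^p(I_{k,j})}\lesssim E_k^p+E_{k-1}^p$.

Let $c_{k,j,\nu}$ be the coefficients of $Q_{k,j}$ in the variables $a_{k,i}x_i-j_i$. In these variables $I_{k,j}$ is one of finitely many boxes. Equivalence of quasi-norms gives $\|c_k\|_\infty\lesssim1$ and $\|c_k\|_p\lesssim2^{k/p}(E_k+E_{k-1})$, as required.
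\end{proof}

\subsection{Representations of depth three}

An \emph{expression} is a finite sum $\sum_tF_t(U_t(x))$ of the following kind. Each $U_t$ is a sum of terms $w\psi(\lambda x_i+\mu)$, where the coordinate $i$ may vary between terms. Each $F_t$ is a linear combination of $\silu(u)$ and finitely many $\psi(2u-l)$, $l\in\Z$. The \emph{size} is the total number of terms in all $U_t$ and $F_t$. The \emph{height} is the maximum of $1$ and the absolute values of all coefficients and all $\lambda,\mu,l$. Taking $\lambda=0$ allows constant terms in $U_t$. When expressions are added, their sizes add and the height is the largest of their heights.

\begin{lemma}[Realization]\label{lem:real}
Let $L\ge3$. An expression of size $S'\ge1$ and height $B'$ agrees on the cube with some $f_\theta\in KAN(L,D,H)$ satisfying $\|\theta\|_0\le CS'$ and $\|\theta\|_\infty\le CB'$, provided that $D\ge S'\vee d$ and $H\ge CB'$.
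\end{lemma}

\begin{proof}
By \eqref{eq:spline}, an edge in any layer can reproduce $\lambda u+\mu$ on $[0,1]$ with $O(1)$ coefficients of size $O(|\lambda|+|\mu|)$. Use the first $L-3$ layers to copy $x$. In the next layer, create one node with value $(\lambda x_i+\mu)/2$ for each term of each $U_t$. Join it to a node indexed by $t$ through the edge $w\psi(2\,\cdot)$, which has one nonzero coefficient. Node $t$ now has value $U_t(x)$. Join it to the output through the edge $F_t$.
\end{proof}

\begin{lemma}[A single atom]\label{lem:atom}
Fix $A,\tau>0$. For every $K\ge1$, each atom of level $k$ is uniformly within $O(2^{-AK})$ of an expression of size $O(1)$ and height $O(2^{\vartheta k}+2^{\tau K})$.
\end{lemma}

\begin{proof}
With $z_i=a_{k,i}x_i-j_i$, the atom equals $\prod_i\psi(z_i)\iota(z_i)^{\nu_i}$. This is a product of $e=d+|\nu|$ bounded factors $u_1,\dots,u_e$, and
\[
u_1\cdots u_e=\frac1{2^ee!}\sum_{\varsigma\in\{\pm1\}^e}\varsigma_1\cdots\varsigma_e\Big(\sum_i\varsigma_iu_i\Big)^e .
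\]
Each $v=\sum_i\varsigma_iu_i$ is bounded and is a sum of $O(1)$ terms of the kind allowed in $U_t$. Since $\silu$ is smooth and not a polynomial, $\silu^{(e)}(t_0)\ne0$ for some $t_0$. Given $Q\ge e$, solve the Vandermonde system
\[
\sum_{l=0}^Q\alpha_ll^i=\mathbf 1\{i=e\}\,e!/\silu^{(e)}(t_0),\qquad 0\le i\le Q .
\]
Taylor's theorem gives $h^{-e}\sum_l\alpha_l\silu(t_0+lhv)=v^e+O(h^{Q+1-e})$ for $0<h\le1$. Take $h=2^{-\tau K/e}$ and a fixed $Q$ with $(Q+1-e)\tau\ge Ae$.
\end{proof}

In the next lemma, the number of repetitions and the accuracy enter the size additively. This is the source of the logarithmic gain.

\begin{lemma}[A repeated pattern]\label{lem:pattern}
Let $g:\R\to\R$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, and zero outside $[0,1]$. Let $\lambda,y_1,\dots,y_R$ be $O(2^{\vartheta k})$, with $|y_t-y_{t'}|\ge4m+1$ for $t\ne t'$. Fix $j\in J_k$ and $\nu$, and put $z_i=a_{k,i}x_i-j_i$. For $0<h\le1$, the function
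\[
\sum_{t=1}^Rg(\lambda x_1-y_t)\prod_{i=2}^dg_{\nu_i}(z_i)
\]
is uniformly within $O(\Lambda h)$ of an expression of size $O(R+h^{-d-1})$ and height $O(2^{\vartheta k}\Lambda h^{-d-1})$. The expression vanishes whenever $z_i\notin[0,2m+2]$ for some $i\ge2$.
\end{lemma}

\begin{proof}
Define
\[
v=\sum_t\iota(\lambda x_1-y_t),\qquad w_1=\sum_t\chi(\lambda x_1-y_t),\qquad w_i=\cQ_hg_{\nu_i}(z_i)\quad(i\ge2).
\]
These functions are bounded by a constant and have $O(R+1/h)$ terms in total. We claim that
\begin{equation}\label{eq:route}
\sum_tg(\lambda x_1-y_t)=w_1\,g(v).
\end{equation}
If $w_1=0$, no $\lambda x_1-y_t$ lies in $[0,1]$, and both sides vanish. Otherwise $\lambda x_1-y_t\in[-m,m+1]$ for exactly one $t$. By separation, all terms with other indices vanish. Then $v=\lambda x_1-y_t$ and $w_1g(v)=\chi(v)g(v)=g(v)$, which proves the claim.

Let $F$ be the $d$-fold antiderivative of $g$ that vanishes on $(-\infty,0]$. For $I\subset\{1,\dots,d\}$, put $v_I=v+h\sum_{i\in I}w_i$. Applying the fundamental theorem of calculus $d$ times gives
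\begin{equation}\label{eq:mixed}
h^{-d}\sum_I(-1)^{d-|I|}F(v_I)=\prod_{i=1}^dw_i\int_{[0,1]^d}g\Big(v+h\sum_i\xi_iw_i\Big)d\xi=g(v)\prod_{i=1}^dw_i+O(\Lambda h).
\end{equation}
By \eqref{eq:quasi} and \eqref{eq:route}, this is within $O(\Lambda h)$ of the target.

All $v_I$ lie in a fixed bounded interval, and $|F|+|F'|\lesssim\Lambda$ on fixed bounded intervals. Let $\hat F$ consist of the $O(h^{-d-1})$ terms of $\cQ_{h^{d+1}}F$ whose supports meet that interval. By \eqref{eq:quasi}, replacing $F$ with $\hat F$ on the left of \eqref{eq:mixed} changes it by $O(\Lambda h)$. The result is an expression with the $2^d$ inner functions $U_I=v_I/(2h^{d+1})$, and it has the stated size and height. If $z_i\notin[0,2m+2]$ for some $i\ge2$, then $w_i=0$, and the terms indexed by $I$ and $I\cup\{i\}$, $i\notin I$, cancel exactly.
\end{proof}

For $0<\varrho\le1$, define the \emph{cost} of an integer by
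\[
\ell_\varrho(0)=\varrho,\qquad \ell_\varrho(u)=\log(8u^2/\varrho)\quad(u\ne0).
\]
Every cost is at least $\varrho$, and
\begin{equation}\label{eq:kraft}
\sum_{u\in\Z}e^{-\ell_\varrho(u)}\le1-\varrho/2+\pi^2\varrho/24\le1 .
\end{equation}

\begin{lemma}[Coding one level]\label{lem:code}
Put $d'=8d+12$. Let $W\ge3$ and $1/W\le\varrho\le1$, and let $u\in\Z^{J_k}$ satisfy $\ell_\varrho(u_j)\le\log W$ for all $j$. For each $\nu$, the function $\sum_ju_jM_{k,j,\nu}$ is uniformly within $O(1/W)$ of an expression with
\[
\text{size}\lesssim\frac{\sum_j\ell_\varrho(u_j)}{\log W}+2^{(1-\vartheta)k}W^{d'},\qquad
\text{height}\lesssim2^{\vartheta k}W^{d'} .
\]
\end{lemma}

\begin{proof}
A \emph{row} of $u$ is obtained by fixing $(j_2,\dots,j_d)$. There are $O(2^{(1-\vartheta)k})$ rows. Read each row from left to right, and end a word as soon as its total cost reaches $\log W$ or the row ends. The total number of words, counted with repetition, is at most $\sum_j\ell_\varrho(u_j)/\log W$ plus the number of rows.

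Each word costs at most $2\log W$. It therefore has at most $2W^2$ letters, and each letter has absolute value at most $W$. By \eqref{eq:kraft}, the sum of $e^{-\text{cost}}$ over all words of a given length is at most one. Thus at most $W^2$ words of each length can occur, and there are at most $2W^4$ distinct words.

Within a row, number the occurrences of each word from left to right, and group them by their number modulo $(m+1)(4m+1)$. This gives $O(W^4)$ groups per row. For a group with word $(u'_0,\dots,u'_{b-1})$, put
\[
g(y)=\sum_{l=0}^{b-1}u'_l\,g_{\nu_1}\big((b+m)y-l\big),\qquad \lambda=\frac{a_{k,1}}{b+m}.
\]
The function $g$ vanishes outside $[0,1]$ and has Lipschitz constant $O(W^3)$. An occurrence starting at $j_1$ contributes $g(\lambda x_1-j_1/(b+m))\prod_{i\ge2}g_{\nu_i}(z_i)$. Distinct occurrences start at least $b$ positions apart, and $b/(b+m)\ge1/(m+1)$. Hence the shifts within a group are separated by at least $4m+1$.

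Apply Lemma~\ref{lem:pattern} to each group with $h=W^{-8}$, and add the resulting expressions. The size is $O(1)$ per occurrence plus $O(W^{8d+8})$ per group, and the height is $O(2^{\vartheta k}W^{8d+11})$. At any point, the targets and the expressions vanish for all but $O(1)$ rows. The total error is therefore $O(W^4W^3W^{-8})=O(1/W)$.
\end{proof}

\subsection{Approximation theorem}

\begin{lemma}[Approximation by sparse KANs]\label{lem:approx}
Assume (A4), and let $\beta>\beta_*$ and $N_n=\lceil n\epsilon_n^2/\log n\rceil$. For all large $n$ and every $f\in\cF$, the architecture $(N_n,\beta)$ has a parameter $\theta^\star$ with
\[
\|\theta^\star\|_0\le S,\qquad\|\theta^\star\|_\infty\le B,\qquad\|f_{\theta^\star}-f\|_{L^2}\lesssim\epsilon_n .
\]
\end{lemma}

\begin{proof}
For $p>2$ we have $\cF^{\bs}_{p,q}\subset\cF^{\bs}_{2,q}$, with the same $\epsilon_n$ and $\beta_*$. We may thus assume $p\le2$ and use Lemma~\ref{lem:expand}. Fix $\beta'\in(\beta_*,\beta)$ and put $\gamma=p(\ts-\omega)=p\ts+p/2-1$. For every large integer $K$, we construct an expression of size $O(V_K)$, height $O(V_K^{\beta'})$ and $L^2$ error $O(e_K)$, where
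\[
(V_K,e_K)=\begin{cases}
(2^K/K,\ 2^{-K\ts}),&\gamma>0,\\
(2^{K(1-p\ts)}K^\zeta,\ 2^{-Kp\ts/2}K^{\zeta/2}),&\gamma\le0 .
\end{cases}
\]
Steps 1--3 treat $\gamma>0$.

\emph{Step 1: Truncation and rounding.}
Let $K^*=\lceil\kappa K\rceil$. Then $\|f-f_{K^*}\|_{L^2}\lesssim e_K$. If $\kappa=2/p$, this is the last bound of Lemma~\ref{lem:expand}. If $\kappa=\ts/(\ts-\omega)$, it follows by summing $\|c_k\cdot M_k\|_{L^2}\lesssim2^{-k/2}\|c_k\|_p\lesssim2^{-k(\ts-\omega)}$ over $k>K^*$.

For $k\le K^*$, put $\delta_k=2^{-K\ts+(k-K)/2}$, and round $c_k/\delta_k$ toward zero to obtain an integer array $u_k$. Then
\begin{equation}\label{eq:count}
\|u_k\|_0\le\|u_k\|_p^p\le\delta_k^{-p}\|c_k\|_p^p\lesssim2^{K-\gamma(k-K)}.
\end{equation}
Entrywise, $|c_k-\delta_ku_k|\le|c_k|\wedge\delta_k$. By \eqref{eq:synth},
\[
\|(c_k-\delta_ku_k)\cdot M_k\|_{L^2}^2\lesssim\delta_k^2\wedge\big(2^{-k}\delta_k^{2-p}\|c_k\|_p^p\big)\lesssim e_K^2\big(2^{k-K}\wedge2^{-\gamma(k-K)}\big).
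\]
The square roots sum to $O(e_K)$. It remains to approximate $\sum_{k\le K^*}\delta_ku_k\cdot M_k$.

\emph{Step 2: Total cost.}
Let $\varrho_k=4^{-(k-K)_+}$ and $\mathcal E_k=\sum_{j,\nu}\ell_{\varrho_k}(u_{k,j,\nu})$. For every integer $u$,
\[
\ell_{\varrho_k}(u)\le\varrho_k+C\big(1+(k-K)_+\big)\log(1+|u|^p).
\]
For $k\le K$, concavity of the logarithm and \eqref{eq:count} give $\mathcal E_k\lesssim2^k(1+K-k)$. For $k>K$, the inequality $\log(1+x)\le x$ gives
\[
\mathcal E_k\lesssim2^K\big(2^{-(k-K)}+(1+k-K)2^{-\gamma(k-K)}\big).
\]
Therefore $\sum_k\mathcal E_k\lesssim2^K$.

\emph{Step 3: Construction.}
Choose $0<\tau<\ts\wedge1$ so small that
\begin{equation}\label{eq:tau}
(1+\tau)(1-\vartheta)+2\tau d'<1,\qquad \vartheta\kappa+2\tau d'<\beta',
\end{equation}
and put $W=2^{2\tau K}$. Call a level $k\le K^*$ \emph{central} if $|k-K|\le\tau K$. Call a nonzero entry of $u_k$ \emph{exceptional} if $k$ is not central or if its cost exceeds $\log W$. By \eqref{eq:count} and Step 2, the number of exceptional entries is at most a constant times
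\[
2^{(1-\tau)K}+2^{(1-\gamma\tau)K}+2^K/\log W\lesssim V_K .
\]
Approximate their atoms by Lemma~\ref{lem:atom} with $A=\ts+1$. Since $\|\delta_ku_k\|_\infty\le\|c_k\|_\infty\lesssim1$, these terms have total size $O(V_K)$ and total error $O(e_K)$.

Now replace the exceptional entries by zero, which does not increase any cost. On central levels, $\varrho_k\ge1/W$ and $\delta_k\le1$. Apply Lemma~\ref{lem:code} to each central level and each $\nu$, and multiply by $\delta_k$. The error is at most a constant times $W^{-1}\sum_{k\le(1+\tau)K}\delta_k\lesssim e_K$. By \eqref{eq:tau}, the size is at most a constant times
\[
2^K/\log W+K\,2^{(1+\tau)(1-\vartheta)K}W^{d'}\lesssim V_K .
\]
All heights in this step are $O(2^{\vartheta K^*}W^{d'})=O(V_K^{\beta'})$.

\emph{Step 4: The case $\gamma\le0$.}
Here $p<2$. For $k\le K$, put $\delta_k=2^{(k-K)/2}$ and keep only the entries of $c_k$ that exceed $\delta_k$ in absolute value. Their number is at most
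\begin{equation}\label{eq:sparse}
\sum_{k\le K}\delta_k^{-p}\|c_k\|_p^p\le2^{Kp/2}\sum_{k\le K}2^{-\gamma k}b_k^p\lesssim V_K .
\end{equation}
The last step uses a geometric sum if $\gamma<0$, and $\sum_{k\le K}b_k^p\lesssim K^{(1-p/q)_+}$ if $\gamma=0$.

Let $R_k$ be the discarded part of $c_k\cdot M_k$. By \eqref{eq:synth}, $|R_k|\lesssim\delta_k$ and $\|R_k\|_{L^p}^p\lesssim2^{-k}\|c_k\|_p^p$. We sum these functions by a pointwise splitting argument of the type used in \cite{hed}. Put $G(x)^2=\sum_k\delta_k^{2-p}|R_k(x)|^p$. Then
\[
|R_k(x)|\lesssim\delta_k\wedge\big(G(x)^{2/p}\delta_k^{1-2/p}\big).
\]
Use the first bound when $\delta_k\le G(x)$ and the second otherwise. Both sums are geometric, so $\sum_k|R_k(x)|\lesssim G(x)$. Since $2^{-k}\delta_k^2=2^{-K}$, \eqref{eq:sparse} yields
\[
\Big\|\sum_{k\le K}R_k\Big\|_{L^2}^2\lesssim\sum_{k\le K}2^{-k}\delta_k^{2-p}\|c_k\|_p^p\lesssim2^{-K}V_K=e_K^2 .
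\]
Also $\|f-f_K\|_{L^2}\lesssim e_K$. Approximate the retained atoms by Lemma~\ref{lem:atom} with $A=\ts+1$ and $\tau=\vartheta$. The additional error is $O(e_K)$, the size is $O(V_K)$ and the height is $O(2^{\vartheta K})$. This height is $O(V_K^{\beta'})$, because $V_K\ge2^{Kp/2}$ and $\beta_*=2\vartheta/p$.

\emph{Step 5: Choice of $K$.}
Choose integers $K_n$ with
\begin{equation}\label{eq:Kn}
2^{K_n}\asymp n^{1/(2\ts+1)}\ \text{ if }\ts>\omega,\qquad 2^{K_n}\asymp n/\log n\ \text{ if }\ts\le\omega .
\end{equation}
Then $V_{K_n}\asymp N_n$ and $e_{K_n}\asymp\epsilon_n$. Take $K=K_n-K_0$ for a large constant $K_0$. The size is then below any prescribed fixed fraction of $N_n$, the error is still $O(\epsilon_n)$, and the height is $o(N_n^\beta)$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\subsection{Model complexity}

The next bound is a coarse form of the Lipschitz and covering estimates in \cite{oh}.

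\begin{lemma}\label{lem:entropy}
Let $L\ge2$, $D\ge d$ and $B',S'\ge1$. For parameters of $KAN(L,D,H)$ bounded by $B'$,
\[
\|f_\theta-f_{\theta'}\|_{L^\infty}\le(CDB')^L\|\theta-\theta'\|_\infty .
\]
The networks that also satisfy $\|\theta\|_0\le S'$ have an $\epsilon$-cover in $L^\infty$ of log-cardinality at most $S'\log T+S'\log(1+2B'(CDB')^L/\epsilon)$.
\end{lemma}

\begin{proof}
Put $\delta=\|\theta-\theta'\|_\infty$. Each edge is $CB'$-Lipschitz and is bounded at $u$ by $B'(1+|u|)$. Changing its coefficients by at most $\delta$ changes its value by at most $\delta(1+|u|)$. The layer outputs therefore satisfy
\begin{align*}
1+\|z_{l+1}\|_\infty&\le2DB'(1+\|z_l\|_\infty),\\
\|z_{l+1}-z'_{l+1}\|_\infty&\le CDB'\|z_l-z'_l\|_\infty+D\delta(1+\|z_l\|_\infty).
\end{align*}
Induction gives the first claim. For the second, choose a set of $\lfloor S'\rfloor\wedge T$ coordinates containing the support, and discretize those coordinates.
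\end{proof}

\subsection{An approximation lower bound at depth two}

Counting the sign patterns of a whole network, as in \cite{mm}, gives lower bounds of order $(S\log S)^{-1}$. This does not separate depth two from depth three. We count on short intervals instead, where most units can be absorbed into one polynomial.

\begin{lemma}\label{lem:two}
Let $d=1$ and fix $A>0$. There is $c>0$ such that, for every large $S$, some $1/4$-Lipschitz function $f_S$ with $|f_S|\le1/4$ satisfies
\[
\|\bar f_\theta-f_S\|_{L^2}\ge\frac c{S\log\log S}
\]
for all $D,H$ and all $f_\theta\in KAN(2,D,H)$ with $\|\theta\|_0\le S$ and $\|\theta\|_\infty\le S^A$.
\end{lemma}

\begin{proof}
The network is a sum of at most $S$ \emph{units} $w\,\silu(\phi(x))$ or $w\,\psi(2\phi(x)-l)$, where $\phi$ is a first-layer edge. Between first-layer knots, $\phi$ belongs to the space $\mathcal V$ spanned by $1,x,\dots,x^m$ and $\silu$, and its derivatives of each fixed order are $O(S^A)$.

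\emph{Step 1: Good intervals.}
For each nonzero $\phi\in\mathcal V$, there are at most $C$ complex numbers $z_i$, including all zeros of $\phi$ in $[0,1]$, such that
\begin{equation}\label{eq:logder}
|\phi'(x)/\phi(x)|\le C+\sum_i|x-z_i|^{-1},\qquad x\in[0,1]\setminus\{z_i\}.
\end{equation}
Here $C$ depends only on $m$. To see this, note that the elements of $\mathcal V$ are holomorphic on $|z|<\pi$. Given $\phi_0$ in the unit sphere of $\mathcal V$, choose a circle about the origin, of radius between $2$ and $3$, on which $\phi_0$ has no zero. For $\phi$ near $\phi_0$, the number of zeros inside is constant by Rouch\'e's theorem, and $\phi'/\phi$ is uniformly bounded on the circle. The residue formula
\[
\frac{\phi'(x)}{\phi(x)}=\sum_i\frac1{x-z_i}+\frac1{2\pi\mathrm i}\oint\frac{\phi'(z)}{\phi(z)}\frac{dz}{z-x}
\]
gives \eqref{eq:logder} near $\phi_0$. Compactness of the sphere and scaling give it for all $\phi\ne0$.

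Divide $[0,1]$ into $Q=\lceil S/\log S\rceil$ equal intervals, and discard the $O(1)$ intervals that contain a first-layer knot. Let $\eta>0$ be a small constant, to be chosen below. Call a $\silu$ unit \emph{regular} on an interval $I$ with midpoint $x_I$ if $|\phi(x)-\phi(x_I)|\le\eta|\phi(x_I)|$ on $I$. Integrating \eqref{eq:logder} shows that, for large $S$, this holds when $I$ is at distance at least $C_\eta/Q$ from all $z_i$. It also holds if $\phi\equiv0$ on $I$. Hence each $\silu$ unit is irregular on $O(1)$ intervals.

The \emph{break points} of a spline unit are the isolated solutions of $2\phi(x)-l\in\{0,\dots,m+1\}$. Since $\mathcal V$ contains the constants, each unit has $O(1)$ break points. By averaging, at least $Q/2$ of the remaining intervals have only $O(\log S)$ irregular units and break points. Call these intervals \emph{good}.

\emph{Step 2: The network on a good interval $I$.}
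Replace each $\phi$ by its Taylor polynomial $P$ at $x_I$ of degree $A_1=\lceil2A\rceil+4$. For large $S$, we have $|\phi-P|\le S^{-A-3}$ on $I$. In a spline unit, make this replacement between consecutive break points, inside the polynomial piece of $\psi$ that applies there. The total error is $O(S^{-2})$. The spline units now sum to a piecewise polynomial with $O(\log S)$ pieces of degree at most $mA_1$.

For a regular unit, put $u_0=\phi(x_I)$. Then $|P-u_0|\le\eta(1+|u_0|)$ on $I$ for large $S$. By equivalence of norms on polynomials of degree at most $A_1$, we can fix $\eta$ so that $|P-u_0|\le(1+|u_0|)/4$ on the complex disc $|z-x_I|\le|I|$. On this disc, $|\operatorname{Im}P|\le1$ if $|u_0|\le3$, and $|\operatorname{Re}P|\ge2$ otherwise. In both cases $|1+e^{-P}|\ge1/2$. The sum of the regular units is thus holomorphic and $O(S^{2A+1})$ on the disc. Since $I$ lies within half the radius, Cauchy's estimates show that a polynomial of degree $O(\log S)$ approximates this sum within $S^{-2}$ on $I$.

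It follows that, with $R=\lceil C\log S\rceil$, the network is within $O(S^{-2})$ on $I$ of a function
\begin{equation}\label{eq:local}
g=P_0+P_*+\sum_{t=1}^Rw_t\silu(P_t).
\end{equation}
Here $\deg P_0\le R$, $\deg P_t\le A_1$ for $t\ge1$, and $P_*$ is piecewise polynomial with at most $R$ pieces of degree at most $mA_1$. Let $\mathcal G$ be the class of all such functions on $\R$, with unrestricted coefficients. It is invariant under affine changes of variable.

\emph{Step 3: Sign patterns.}
For $b\ge R$, we count the vectors $(\mathbf 1\{g(i)>0\})_{i=0}^{b-1}$ with $g\in\mathcal G$. There are at most $(b+1)^R$ ways to assign the points to the pieces of $P_*$. Fix one. Write $P_t(x)=\sum_e\alpha_{t,e}x^e$, and treat $y_{t,e}=\exp(-\alpha_{t,e})$ as additional variables, as in \cite[Chapter 8]{ab}. Multiplying $g(i)$ by the positive number $\prod_t(1+\prod_ey_{t,e}^{\,i^e})$ gives a polynomial of degree at most $b^C$ in $O(R)$ variables. By Warren's bound, there are at most $b^{CR}$ vectors in total.

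Take $b=\lceil C'R\log R\rceil$ with $C'$ large, so that $b^{CR}<e^{b/8}$. By Hoeffding's inequality, a Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}$ of all binary vectors. Hence there is $\varsigma\in\{\pm1\}^b$ such that every $g\in\mathcal G$ satisfies $\varsigma_ig(i)\le0$ for at least $b/4$ indices $i\in\{0,\dots,b-1\}$.

\emph{Step 4: The target.}
Set
\[
f_S(x)=\frac{\varsigma_{\lfloor Qbx\rfloor\bmod b}}{4Qb}\operatorname{dist}(Qbx,\Z).
\]
Let $I$ be a good interval with left endpoint $x_0$, and let $y\in[1/4,3/4]$. At each point $x_0+(i+y)/(Qb)$, $0\le i<b$, we have $\varsigma_if_S\ge1/(16Qb)$. By Steps 2 and 3, $\varsigma_i\bar f_\theta\le CS^{-2}$ at a quarter or more of these points. Integrate over $y$ and sum over the good intervals. For large $S$, this gives $|\bar f_\theta-f_S|\ge1/(32Qb)$ on a set of measure at least $1/16$. Since $Qb\asymp S\log\log S$, the lemma follows.
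\end{proof}

\section{Proofs on posterior concentration}

\subsection{A lemma for posterior concentration}

We use the argument of \cite{ggv} with an exponential bound for the denominator. In this subsection, $\epsilon_n$ is any sequence tending to zero with $t_n:=n\epsilon_n^2\ge\log n$.

\begin{lemma}\label{lem:post}
Assume (A2), (A3), (B3) and $|f_0|\le1$. Suppose that
\begin{equation}\label{eq:mass}
\Pi\big(\|\bar f_\theta-f_0\|_{L^2(P_X)}\le C_1\epsilon_n\big)\ge e^{-C_1t_n}.
\end{equation}
There is $C_2$ such that the following hold for large $n$ and every set $\Theta_n$ of networks with $\Pi(\Theta_n^c)\le e^{-C_2t_n}$.
\begin{itemize}
\item[(i)] $\E_{f_0}\Pi(\Theta_n^c\mid\cD_n)\le2e^{-t_n}$.
\item[(ii)] If $\log\mathcal N(\epsilon_n,\Theta_n,\|\cdot\|_{L^\infty})\le C_3t_n$, then the expectation in \eqref{eq:contract} is at most $3e^{-t_n}$ for a sufficiently large constant $M$.
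\end{itemize}
The constants and the threshold for $n$ depend on $f_0$ only through $C_1$ and $C_3$.
\end{lemma}

\begin{proof}
Write $p_{f,\sigma}$ for the density of one observation and $p_0=p_{f_0,\sigma_0}$. Let $\mathcal A$ be the intersection of the event in \eqref{eq:mass} with $\{0\le\sigma^2-\sigma_0^2\le\epsilon_n\}$. Then $\Pi(\mathcal A)\ge e^{-Ct_n}$. On $\mathcal A$, with $f=\bar f_\theta$, a Gaussian integral and $|f-f_0|\le2$ give
\[
\int\frac{p_0^2}{p_{f,\sigma}}=\big\{1-(1-\sigma_0^2/\sigma^2)^2\big\}^{-1/2}\int\exp\Big(\frac{(f-f_0)^2}{2\sigma^2-\sigma_0^2}\Big)dP_X\le e^{C\epsilon_n^2}.
\]
Let $Z_n=\int\prod_i(p_{f,\sigma}/p_0)(X_i,Y_i)\,d\Pi$. Restricting this integral to $\mathcal A$ and applying Jensen's inequality gives $\E_{f_0}Z_n^{-1}\le e^{Ct_n}/\Pi(\mathcal A)$. By Markov's inequality, there is $C_4$ such that $Z_n\ge e^{-C_4t_n}$ outside an event of probability $e^{-t_n}$. Fubini's theorem now gives (i) with $C_2=C_4+1$.

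For (ii), the Hellinger affinity of $p_{f,\sigma}$ and $p_{g,\tau}$ is
\[
\Big(\frac{2\sigma\tau}{\sigma^2+\tau^2}\Big)^{1/2}\int\exp\Big(-\frac{(f-g)^2}{4(\sigma^2+\tau^2)}\Big)dP_X .
\]
Thus $d_H\asymp\|f-g\|_{L^2(P_X)}+|\sigma^2-\tau^2|$ for $|f|,|g|\le1$ and $\sigma,\tau\in[\underline\sigma,\overline\sigma]$. Clipping is $1$-Lipschitz, so $\Theta_n\times[\underline\sigma^2,\overline\sigma^2]$ is covered by $e^{Ct_n}$ sets of Hellinger diameter $O(\epsilon_n)$.

From each set that contains a point with loss greater than $M\epsilon_n$, choose such a point and take the corresponding Hellinger test. For large $M$, the maximum of these tests has type I error at most $e^{(C-cM^2)t_n}$. Its type II error is at most $e^{-cM^2t_n}$ on all the chosen sets. By Fubini's theorem again, the expectation in \eqref{eq:contract} is at most
\[
e^{-t_n}+e^{(C-cM^2)t_n}+e^{C_4t_n}\big(e^{-C_2t_n}+e^{-cM^2t_n}\big),
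\]
which is at most $3e^{-t_n}$ for large $M$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:adapt}}\label{app:upper}

We have $\log t_n\asymp\log n$ and $N_n\log n\asymp t_n$. In the adaptive case, fix an element $\beta>\beta_*$ of $\mathfrak B$ for the prior mass calculation.

\emph{Prior mass.}
Take $\theta^\star$ from Lemma~\ref{lem:approx}, and a set of exactly $S$ coordinates containing its support. The hyperprior \eqref{eq:hyper} gives the architecture $(N_n,\beta)$ probability at least $e^{-Ct_n}$. Given the architecture, the chosen set has probability at least $T^{-S}$. In the Bernoulli case its probability is $\rho_n^S(1-\rho_n)^{T-S}\ge(c/T)^Se^{-2S}$. Both bounds are at least $e^{-Ct_n}$.

Put $\delta=\epsilon_n(2CDB)^{-L}\le1$, with $C$ from Lemma~\ref{lem:entropy}. By (B1), the selected coordinates all lie within $\delta$ of $\theta^\star$ with probability at least $(2\delta N_n^{-c_1})^S\ge e^{-Ct_n}$. On this event, $\|f_\theta-f_{\theta^\star}\|_{L^\infty}\le\epsilon_n$. Clipping does not increase the distance to $f_0$, so (A2) gives \eqref{eq:mass}, uniformly on $\cF$.

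\emph{Sieve.}
For a large constant $C'$, let $\Theta_n$ consist of the triples $(N,\beta,\theta)$ whose architecture has positive prior probability and which satisfy
\begin{equation}\label{eq:sieve}
\beta N\log N\le C't_n,\qquad\|\theta\|_0\le C'N,\qquad\|\theta\|_\infty\le B_0N^\beta n^{2/\alpha}.
\end{equation}
The first condition always holds for the priors of Theorem~\ref{thm:main}. Under \eqref{eq:hyper}, it fails with probability at most
\[
Ce^{-\lambda_0C't_n/2}\sum_{N\ge2,\ \beta\in\mathfrak B}e^{-\lambda_0\beta N(\log N)/2}\lesssim e^{-\lambda_0C't_n/2}.
\]
The second condition can fail only in the Bernoulli case. There, with $k=\lceil C'N_n\rceil\ge S$, it fails with probability at most $(eT\rho_n/k)^k\le(en^{-c})^k$. Given the first two conditions, (B2) bounds the probability that the third fails by $O(ne^{-c_3n^2})$. Hence $\Pi(\Theta_n^c)\le e^{-C_2t_n}$ for large $C'$ and all large $n$.

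\emph{Entropy.}
Every architecture in $\Theta_n$ satisfies $N\log n\lesssim t_n$. This is immediate if $N\le\sqrt{t_n}$. Otherwise $\log N\gtrsim\log n$, and it follows from \eqref{eq:sieve} because $\beta$ is bounded below. By Lemma~\ref{lem:entropy}, each architecture contributes a cover of log-cardinality
\[
O\big(N(\beta\log N+\log n)\big)=O(t_n).
\]
There are $O(t_n^2)$ architectures in $\Theta_n$. Lemma~\ref{lem:post}(ii) now proves both theorems. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Bumps.}
A \emph{cell} of level $k$ is a box of the regular partition of the cube with sides $1/a_{k,i}$. These partitions are nested. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$, and let $\varphi_I$ be its rescaled copy on a cell $I$, normalized in $L^2$. Consider $f=\lambda\sum_I\varphi_I$, where the cells are disjoint, have level at most $K$, and $R_k$ of them have level $k$. For the levels that occur, put
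\[
b_k=\lambda2^{k(\ts+1/2-1/p)}R_k^{1/p}.
\]
We claim that
\begin{equation}\label{eq:bumps}
\sup|f|\lesssim\lambda2^{K/2},\qquad\|f\|_{\mathcal B^{\bs}_{p,q}}\lesssim\|(b_k)\|_q .
\end{equation}
The first bound follows from disjointness. For the second, let $f^{(k)}$ be the part of level $k$, so that $\|f^{(k)}\|_{L^p}\lesssim2^{-k\ts}b_k$. If $l\ge k\ts$ and $|h_i|\le2^{-l/s_i}$, then $a_{k,i}|h_i|\le2^{-(l-k\ts)/\overline s}$. In that case $\Delta_h^rf^{(k)}$ is $O(\lambda2^{k/2}2^{-r(l-k\ts)/\overline s})$ and is supported on a set of volume $O(R_k2^{-k})$. For $l<k\ts$, use $w_l(f^{(k)})\lesssim\|f^{(k)}\|_{L^p}$. Since $r>\overline s$, the two cases give $2^lw_l(f^{(k)})\lesssim2^{-c|l-k\ts|}b_k$. With $\mu=\min\{1,p,q\}$, we obtain
\[
(2^lw_l(f))^\mu\lesssim\sum_k2^{-c\mu|l-k\ts|}b_k^\mu,\qquad \|f\|_{L^p}^\mu\lesssim\sum_k2^{-k\ts\mu}b_k^\mu .
\]
The matrix in the first sum has bounded row and column sums, so it is bounded on $\ell^{q/\mu}$. This proves \eqref{eq:bumps}.

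\emph{Hypotheses.}
Let $K=K_n$ be as in \eqref{eq:Kn}. We choose $R_k$ groups at level $k$, each consisting of $Z\ge4$ cells, with all cells disjoint. Put $R=\sum_kR_k$ and $\lambda^2=c_0(\log Z)/n$ for a small constant $c_0$.
\begin{itemize}
\item If $\ts>\omega$, take $Z=4$ and use only level $K$, with $R_K=\lfloor2^{K-d-2}\rfloor$.
\item If $\ts\le\omega$, put $\eta=p\ts/3$ and $Z=\lfloor2^{\eta K}\rfloor$, so that $\lambda^2\asymp c_02^{-K}$. When $\zeta=0$, use only level $K$, with $R_K=\lceil2^{K(1-p\ts)}\rceil$. When $\zeta>0$, use all levels $(1-\eta)K\le k\le K$, with $R_k=\lceil2^{Kp/2}K^{-p/q}\rceil$.
\end{itemize}
In the first case, level $K$ has at least $2^{K-d}$ cells, which suffices. In the second, the required volume is $O(RZ2^{-(1-\eta)K})=O(K2^{-\eta K})=o(1)$. By nestedness, the cells can then be chosen successively from coarse to fine levels.

In all cases $R\lambda^2\asymp c_0\epsilon_n^2$ and $\lambda2^{K/2}\lesssim\sqrt{c_0}$. If one level is used, then $b_K\asymp\sqrt{c_0}$. Otherwise $\ts+1/2-1/p=0$ and $b_k\asymp\sqrt{c_0}K^{-1/q}$. For $v\in\{1,\dots,Z\}^R$, let $f_v$ be the sum of $\lambda\varphi_I$ over the cells selected by $v$, one from each group. By \eqref{eq:bumps}, every $f_v$ lies in $\cF$ if $c_0$ is small.

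\emph{Testing.}
A maximal subset of $\{1,\dots,Z\}^R$ with pairwise Hamming distances at least $R/4$ has at least $Z^R/(2^RZ^{R/4})\ge Z^{R/4}$ elements. For distinct elements,
\[
R\lambda^2/2\le\|f_v-f_{v'}\|_{L^2}^2\le2R\lambda^2 .
\]
The Kullback--Leibler divergence between the corresponding laws of $\cD_n$ is at most $CnR\lambda^2=Cc_0R\log Z$. For small $c_0$ and large $n$, Fano's inequality shows that every test among these hypotheses has maximal error probability at least $1/2$. Their mutual distances in $L^2(P_X)$ are at least a constant times $\epsilon_n$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $f_0$ be $1/4$-Lipschitz with $|f_0|\le1/4$. Then $w_l(f_0)\le2^{-l}/2$, so $f_0\in\cF^1_{\infty,\infty}$. Extend $f_0$ to $\R$ by its endpoint values. Put
\[
\epsilon_n'=(\log n/n)^{1/3},\qquad N_n'=\lceil n(\epsilon_n')^2/\log n\rceil\asymp(n/\log n)^{1/3},
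\]
and let $h=C/N_n'$ with $C$ large. On $[0,1]$, the function $\cQ_hf_0$ is a network of depth two: one hidden node computes $x/(2h)$, and its outgoing edge has $O(1/h)$ coefficients. Since $\beta>1$, this network meets the bounds \eqref{eq:arch} for the architecture $(N_n',\beta)$ when $n$ is large. By \eqref{eq:quasi}, its error is $O(\epsilon_n')$.

The prior mass and sieve calculations in Appendix~\ref{app:upper} use $L\ge3$ only through the existence of such an approximant. They therefore apply with $(\epsilon_n',N_n')$ in place of $(\epsilon_n,N_n)$. By Lemma~\ref{lem:post}(i), the expected posterior probability of the sieve \eqref{eq:sieve} tends to one, uniformly over the functions $f_0$ considered here.

On this sieve $N\lesssim N_n'$. Hence $\|\theta\|_0\le S_n'$ and $\|\theta\|_\infty\le(S_n')^A$, where $S_n'\asymp N_n'$ and neither $S_n'$ nor the constant $A$ depends on $f_0$. Choose $f_{0,n}=f_{S_n'}$ from Lemma~\ref{lem:two}. Every network in the sieve then satisfies
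\[
\|\bar f_\theta-f_{0,n}\|_{L^2}\gtrsim\frac1{S_n'\log\log S_n'}\asymp n^{-1/3}\frac{(\log n)^{1/3}}{\log\log n},
\]
which completes the proof. \qed

\end{document}
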